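# A Short Proof of the Dynamic Regret Bound for Distributed Online Bandit Nonconvex Optimization with One-Point Residual Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Liu, Hong, Johansson and Wang gave a dynamic regret bound for distributed projected gradient descent with one-point residual feedback, for nonconvex losses over a time-varying digraph. The difficulty is that the gradient estimates and the disagreement between agents each drive the other. We give a short, self-contained proof that never solves this coupled system. The usual one-step regret inequality discards a negative term. We keep it, and it pays for both effects. The proof uses no products of weight matrices, no mixing estimate and no recursion for the gradient estimates. It covers all the original parameters, allows larger step sizes and gives a smaller bound. The original paper defines its regret and path length in more than one way. We prove the theorem for the definitions used in its proof, and show by examples that the stated bound fails for the alternatives.

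## I. Introduction

In distributed online optimization, a network of agents makes a sequence of decisions against changing losses. Each agent knows only its own loss and communicates only with its neighbors. Under one-point bandit feedback, it sees a single value of that loss per round. Residual feedback turns this value into a gradient estimate by subtracting the value seen in the previous round.

Hua, Liu, Hong, Johansson and Wang [1] combined this estimator with a projected consensus step, in an algorithm called OP-DOPGD. They take step sizes of order $k^{-a}$ and smoothing parameters $k^{-b}$, where $0<b\le a<1$. Their main result [1, Theorem 1] bounds the expected dynamic regret by

$$
\mathcal O\Big(\max\big\{T^{\max\{a,1-b\}},\ T^{2b-a}\Theta_T^2,\ T^{b-a}\Theta_T,\ T^a\omega_T^2\big\}\Big). \tag{1}
$$

Here $\Theta_T$ measures the variation of the losses and $\omega_T$ is the path length of the benchmark. This paper gives a simpler proof.

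### A. Related Works

One-point gradient estimates were brought into online optimization by Flaxman, Kalai and McMahan [2]. The residual estimator is due to Zhang, Zhou, Ji and Zavlanos [3], and its centralized online version is analyzed in [4]. Its second moment depends on the distance moved in the last round. For a single agent, that distance is at most the step size times the norm of the previous estimate, which gives a contraction.

In a network, averaging also moves the agents. The proof in [1] therefore expands the iterates in products of weight matrices, bounds the projection errors and invokes a geometric mixing estimate. It then unrolls a recursion involving all past gradient estimates. Wang, Mo, Zuo and Zheng [5] treat a fixed undirected graph with constant parameters and other notions of regret. They use the same expansion and solve a coupled inequality for the summed second moments.

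The ingredients of our argument are classical:

- Lemma 1 is the standard first estimate in [1], [3]–[5].
- Lemma 2 is a path argument of the kind used for Poincaré inequalities [6].
- Lemma 3 rests on the three-point inequality for proximal steps [7]. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [8] used the energy lost in an averaging step to derive mixing rates.
- Cancelling movement terms against negative terms of a regret bound is familiar from optimistic online learning [9], [10].
- The treatment of a moving benchmark is Zinkevich's [11].

What we add is the observation that one negative term controls both the residual estimator and the network. We have not seen this used for residual feedback before.

### B. Main Contributions

1. We prove (1) from three elementary lemmas, a telescoping sum and one completion of the square.

2. The proof gives the stronger bound $\mathcal O\big(T^a(1+\omega_T)+T^{1-b}+T^{2b-a-1}\Theta_T^2\big)$ against every benchmark sequence. Its step-size condition does not involve the mixing rate of the network. The convex case follows by changing one inequality.

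3. Three formulations printed in [1] claim more than its proof addresses. We identify them in Section II-D and Remark 2, and give a counterexample to each. The proof of the theorem does not use these examples.

Table I compares the arguments.

**Table I. Analyses of residual feedback**

| Reference | Network | Control of disagreement | Control of the estimator |
|---|---|---|---|
| [3], [4] | Single agent | Not needed | One-step recursion |
| [5] | Fixed, undirected | Matrix powers, mixing, projection errors | Coupled inequality |
| [1] | Time-varying, directed | Matrix products, mixing, projection errors | Recursion over the whole history |
| This paper | Time-varying, directed | Triangle inequality along a path | Cancellation in the regret inequality |

### C. Outline

Sections II and III recall the problem and the algorithm. Section IV states the lemmas and regret bounds, Section V gives the counterexamples, and Section VI concludes. Proofs are in the Appendix.

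*Notations:* We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm and $\mathcal P_\Omega$ for the projection onto $\Omega$. The symbol $\mathbb E_k$ denotes expectation conditional on everything drawn before round $k$. In regret bounds, the constant in $\mathcal O(\cdot)$ depends only on the parameters $n,d,D,L_0,L_1,\zeta,U,M,a,b$ introduced below, as in [1, Appendix C].

## II. Problem Formulation

### A. Graph Theory

There are $n$ agents. Communication in round $k$ is described by a nonnegative matrix $W_k=(w^k_{il})$. Its digraph has an edge from $l$ to $i$ when $w^k_{il}>0$.

**Assumption 1.** There are $\zeta\in(0,1)$ and an integer $U\ge1$ such that:

1. All diagonal entries and all positive entries of each $W_k$ are at least $\zeta$.
2. Each $W_k$ is doubly stochastic.
3. For each integer $p\ge0$, the union of the digraphs of rounds $pU+1,\dots,(p+1)U$ is strongly connected.

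### B. Distributed Online Nonconvex Optimization

In round $k$, agent $i$ holds a decision $x_{i,k}\in\Omega\subset\mathbb R^d$ and has a loss $f_{i,k}:\mathbb R^d\to\mathbb R$. The global loss is $f_k=\sum_i f_{i,k}$.

**Assumption 2.** The set $\Omega$ is compact and convex, with diameter at most $D$.

**Assumption 3.** Each $f_{i,k}$ is $L_0$-Lipschitz.

**Assumption 4.** Each $f_{i,k}$ has an $L_1$-Lipschitz gradient.

Assumptions 3 and 4 are understood on $\mathbb R^d$. They are phrased on $\Omega$ in [1], but are applied there at Gaussian query points, which can lie anywhere.

### C. Gaussian Smoothing

Let $f$ be $L_0$-Lipschitz, $\mu>0$ and $u\sim\mathcal N(0,I_d)$. Following [12], put $f^s(x)=\mathbb E f(x+\mu u)$. Differentiating the Gaussian density gives

$$
\nabla f^s(x)=\mu^{-1}\,\mathbb E[u\,f(x+\mu u)]. \tag{2}
$$

If $\nabla f$ is $L_1$-Lipschitz, then also $\nabla f^s(x)=\mathbb E\nabla f(x+\mu u)$. Since $\mathbb E\|u\|\le\sqrt d$,

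$$
|f^s(x)-f(x)|\le L_0\sqrt d\,\mu,\qquad \|\nabla f^s(x)-\nabla f(x)\|\le L_1\sqrt d\,\mu, \tag{3}
$$

where only the second inequality needs smoothness. If $f$ is convex, so is $f^s$.

### D. Dynamic Regret

For an agent $j$ and a benchmark sequence $v_1,\dots,v_{T+1}\in\Omega$, define

$$
\mathcal R^{\rm ncv}_{j,T}(v)=\sum_{k=1}^T\mathbb E\langle\nabla f_k(x_{j,k}),\,x_{j,k}-v_k\rangle . \tag{4}
$$

The two measures of variation are

$$
\omega_T=\sum_{k=1}^T\|v_{k+1}-v_k\|,\qquad \Theta_T=T\sum_{i=1}^n\theta_{i,T}, \tag{5}
$$

where $\theta_{i,T}=\sup_{x\in\Omega,\,\tau\in[T]}|f_{i,\tau+1}(x)-f_{i,\tau}(x)|$.

The text of [1] introduces dynamic regret as (4) with $v_k$ a stationary point of $f_k$. Its proof takes $v_k$ to be a minimizer of $f_k$, and both that proof and its Table I use the path length in (5). Our theorem covers these choices, since it holds for every $v$.

Two displayed definitions in [1, Section II-D] differ from this. One optimizes the benchmark separately in each round. The other measures the paths of the minimizers $x^*_{i,k}$ of the *local* losses. They give

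$$
\mathrm{Gap}_{j,T}=\sup_v\mathcal R^{\rm ncv}_{j,T}(v),\qquad 
\omega_T^{\rm loc}=\sum_{k=1}^T\sum_{i=1}^n\|x^*_{i,k+1}-x^*_{i,k}\|. \tag{6}
$$

Section V shows that (1) is false with either substitution.

## III. OP-DOPGD Algorithm

**Algorithm 1** ([1]). Start from any $x_{i,1}\in\Omega$. In round $k$, each agent $i$ draws an independent $u_{i,k}\sim\mathcal N(0,I_d)$, queries $f_{i,k}$ once, and computes

$$
g_{i,k}=\frac{u_{i,k}}{\mu_k}\Big(f_{i,k}(x_{i,k}+\mu_ku_{i,k})-f_{i,k-1}(x_{i,k-1}+\mu_{k-1}u_{i,k-1})\Big), \tag{7}
$$

$$
y_{i,k}=x_{i,k}-\alpha_kg_{i,k},\qquad x_{i,k+1}=\mathcal P_\Omega\Big[\sum_{l}w^k_{il}\,y_{l,k}\Big]. \tag{8}
$$

Round 1 needs a convention, such as $g_{i,1}=0$ or a preliminary query. Any convention will do, because the proof uses (7) only for $k\ge2$.

The parameters are

$$
\alpha_k=\frac1{2Mk^a},\qquad \mu_k=\frac1{k^b},\qquad 0<b\le a<1,\qquad M\ge4L_0\sqrt{d/\zeta}. \tag{9}
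$$

In particular $M\alpha_k/\mu_k\le1/2$. For $k\ge2$ we also have $\alpha_{k-1}\le2\alpha_k$ and $\mu_{k-1}\le2\mu_k$. We write $f^s_{i,k}$ for the smoothing of $f_{i,k}$ with parameter $\mu_k$.

**Remark 1.** The choice in [1, Theorem 1] is $M=4\sqrt{3d}\,n\Gamma L_0\gamma/(1-\gamma)$, where $\Gamma=\rho^{-2}$, $\gamma=\rho^{1/U}$ and $\rho=1-\zeta/(4n^2)$. Since $\gamma\ge\rho$, we have $\Gamma\gamma\ge1$ and $1-\gamma\le\zeta\le\sqrt\zeta$. So this choice satisfies (9), as does the larger value used in the appendix of [1].

## IV. Performance Analysis via Dynamic Regret

Assumptions 1–3 and (9) hold throughout this section.

### A. Properties of the Gradient Estimator

**Lemma 1.** *For $2\le k\le T$, we have $\mathbb E_kg_{i,k}=\nabla f^s_{i,k}(x_{i,k})$ and*

$$
\mathbb E\|g_{i,k}\|^2\le28d^2L_0^2+\frac{4d}{\mu_k^2}\Big(L_0^2\,\mathbb E\|x_{i,k}-x_{i,k-1}\|^2+\theta_{i,T}^2\Big). \tag{10}
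$$

*Proof.* See Appendix A.

### B. Nonconvex Case

The analysis is built on one quantity. Define $s_k\ge0$ by

$$
s_k^2=\sum_{i,l}w^k_{il}\,\mathbb E\|x_{i,k+1}-x_{l,k}\|^2 .
$$

It compares each agent's new decision with the old decisions of its in-neighbors, itself included. Keeping only the terms with $l=i$ shows that it controls the movement in (10):

$$
\zeta\sum_i\mathbb E\|x_{i,k+1}-x_{i,k}\|^2\le s_k^2\le nD^2. \tag{11}
$$

It also controls disagreement.

**Lemma 2.** *For all agents $i$ and $j$,*

$$
\sum_{k=1}^T\mathbb E\|x_{i,k}-x_{j,k}\|\le UD+U\sqrt{2n/\zeta}\,\sum_{k=1}^Ts_k. \tag{12}
$$

*Proof.* See Appendix B.

Finally, $s_k^2$ enters the one-step regret inequality with a negative sign. Put $\Lambda_k(v)=\sum_i\mathbb E\|x_{i,k}-v\|^2$.

**Lemma 3.** *For $k\ge2$ and $v\in\Omega$,*

$$
\sum_i\mathbb E\langle g_{i,k},x_{i,k}-v\rangle\le\frac{\Lambda_k(v)-\Lambda_{k+1}(v)}{2\alpha_k}+\alpha_k\sum_i\mathbb E\|g_{i,k}\|^2-\frac{s_k^2}{4\alpha_k}. \tag{13}
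$$

*Proof.* See Appendix C.

Half of the negative term cancels the movement term in the next round's second moment. The other half absorbs the disagreement, which is only linear in $s_k$. This yields the main theorem.

**Theorem 1.** *Let Assumptions 1–4 hold, and run Algorithm 1 with the parameters (9). Put $K=L_0+L_1D$ and $C=28nd^2L_0^2+4n^3U^2K^2/\zeta$. For every $T\ge1$, every agent $j$ and every benchmark sequence $v$,*

$$
\mathcal R^{\rm ncv}_{j,T}(v)\le\frac{nD(D+\omega_T)}{\alpha_T}+nKD(U+1)+\sum_{k=1}^T\Big(nK\sqrt d\,\mu_k+C\alpha_k+\frac{4d\,\Theta_T^2}{T^2}\,\frac{\alpha_k}{\mu_k^2}\Big). \tag{14}
$$

*Consequently,*

$$
\mathcal R^{\rm ncv}_{j,T}(v)\le\mathcal O\big(T^a(1+\omega_T)+T^{1-b}+T^{2b-a-1}\Theta_T^2\big), \tag{15}
$$

*and in particular the bound (1) holds.*

*Proof.* See Appendix D.

**Remark 2.** For $a=\frac12$ and $b=\frac12-\delta$ with $\delta\in[0,\frac12)$, the bound (15) is

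$$
\mathcal O\big(T^{1/2+\delta}+T^{-1/2-2\delta}\Theta_T^2+T^{1/2}\omega_T\big).
$$

This implies the specialization $\mathcal O(\max\{T^{1/2+\delta},T^{1/2-2\delta}\Theta_T^2,T^{1/2}\omega_T^2\})$ in [1, Theorem 1], including the case $a=b=\frac12$. The hypothesis printed there is $\delta\le a-b$. Section V shows that equality is necessary.

**Remark 3.** The losses $f_{i,k}$ and the point $v_k$ may also depend on everything drawn before round $k$. The same proof then gives (14) with $\mathbb E\,\omega_T$ and $\mathbb E\,\Theta_T^2$.

### C. Convex Case

For convex losses, let $\mathcal R^{\rm cv}_{j,T}(v)=\sum_{k=1}^T\mathbb E[f_k(x_{j,k})-f_k(v_k)]$. Smoothness is not needed.

**Theorem 2.** *Let Assumptions 1–3 and (9) hold, and let every $f_{i,k}$ be convex. Then $\mathcal R^{\rm cv}_{j,T}(v)$ satisfies (14) and (15), with $K=2L_0$ throughout.*

*Proof.* See Appendix E.

For $a=b=\frac12$ this gives $\mathcal O\big(\sqrt T(1+\omega_T)+\Theta_T^2/\sqrt T\big)$, which implies the rate in [1, Theorem 2].

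## V. Counterexamples

The next result shows that (6) cannot replace (4) and (5), and that $\delta=a-b$ is needed in Remark 2.

**Proposition 1.** *Let $n=2$, $\Omega=[-1,1]$, $w^k_{il}=\frac12$ and $a=\frac12$. Fix any $M>0$ and start both agents at $0$. Each of the following occurs for arbitrarily large $T$, with losses satisfying Assumptions 3 and 4 for $L_0=L_1=1$.*

1. *For $b=\frac12$: all local and global losses have the same unique minimizer and $\Theta_T\le4\pi$, yet $\mathrm{Gap}_{j,T}\ge\frac12T^{2/3}$.*
2. *For $b=\frac12$: $\omega^{\rm loc}_T=0$ and $\Theta_T\le4\pi$, yet the regret against minimizers of the $f_k$ is at least $\frac12T^{2/3}$.*
3. *For any fixed $0<b<\beta<\frac12$: the losses do not change, yet the regret against a fixed minimizer is at least $T^{1-\beta}$.*

*Proof.* See Appendix F.

In the first two cases, (1) with the definitions (6) would give $\mathcal O(\sqrt T)$. The third case rules out $\mathcal O(T^{1/2+\delta})$ whenever $\delta<\frac12-b$.

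**Remark 4.** These losses depend on $T$, so the examples concern bounds whose constants are uniform over the losses. This is what [1] asserts: its theorem is stated for every $T\ge1$, and its explicit constants involve the losses only through $L_0$ and $L_1$. It is also the only sense in which (1) is informative for changing losses. Along a fixed infinite sequence that changes even once on $\Omega$, $\Theta_T$ grows at least linearly and (1) exceeds $T$. We make no claim about these variants for a single time-invariant loss with a loss-dependent constant.

## VI. Conclusion

The regret bound for OP-DOPGD follows from one inequality, provided the energy lost in the averaging and projection step is kept. That energy bounds both the movement of each agent and the disagreement between agents, so neither needs its own convergence analysis. It would be interesting to know whether the argument extends to weight matrices that are not doubly stochastic.

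## Appendix

### A. Proof of Lemma 1

The subtracted value in (7) is known before round $k$, and $\mathbb E_ku_{i,k}=0$. So (2) gives the conditional mean.

Drop the index $i$ on $x$ and $u$. Pass from the first value in (7) to the second through $f_{i,k}(x_k)$, $f_{i,k}(x_{k-1})$ and $f_{i,k-1}(x_{k-1})$. This bounds their difference in absolute value by

$$
L_0\mu_k\|u_k\|+L_0\|x_k-x_{k-1}\|+\theta_{i,T}+2L_0\mu_k\|u_{k-1}\|.
$$

The square of this sum is at most four times the sum of the squares. The last three terms are independent of $u_k$. Also $\mathbb E\|u_k\|^2=d$ and $\mathbb E\|u_k\|^4=d(d+2)\le3d^2$. Therefore

$$
\mathbb E\|g_{i,k}\|^2\le\frac4{\mu_k^2}\Big(3d^2L_0^2\mu_k^2+dL_0^2\,\mathbb E\|x_k-x_{k-1}\|^2+d\,\theta_{i,T}^2+4d^2L_0^2\mu_k^2\Big),
$$

which is (10). ∎

### B. Proof of Lemma 2

Fix a block $B=\{pU+1,\dots,(p+1)U\}\subseteq[T]$. Form an undirected graph on pairs (agent, time) by joining $(l,t)$ to $(l',t+1)$ whenever $t\in B$ and $w^t_{l'l}>0$. Give this edge the length $\mathbb E\|x_{l',t+1}-x_{l,t}\|$. The diagonal weights join all copies of any one agent, so the graph is connected by Assumption 1(3).

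For $k\in B$, take a simple path from $(i,k)$ to $(j,k)$. It has at most $2n$ edges between times $t$ and $t+1$, because each of the $n$ vertices at time $t$ meets at most two of its edges. Each such edge has weight at least $\zeta$ in $s_t^2$. By Cauchy–Schwarz, their total length is at most $\sqrt{2n/\zeta}\,s_t$. The triangle inequality now gives

$$
\mathbb E\|x_{i,k}-x_{j,k}\|\le\sqrt{2n/\zeta}\,\sum_{t\in B}s_t .
$$

Sum over $k\in B$ and over all complete blocks. Fewer than $U$ rounds remain, and each contributes at most $D$. ∎

### C. Proof of Lemma 3

Drop the index $k$ and write $x_i^+=x_{i,k+1}$. The rows of $W$ sum to one, so the optimality condition for the projection in (8) reads $\sum_lw_{il}\langle y_l-x_i^+,\,x_i^+-v\rangle\ge0$. Expanding $\|y_l-v\|^2$ around $x_i^+$ therefore gives

$$
\sum_lw_{il}\|y_l-v\|^2\ge\|x_i^+-v\|^2+\sum_lw_{il}\|y_l-x_i^+\|^2 .
$$

Since $x_l-x_i^+=(y_l-x_i^+)+\alpha g_l$, we have $\|y_l-x_i^+\|^2\ge\frac12\|x_l-x_i^+\|^2-\alpha^2\|g_l\|^2$. Insert this, sum over $i$ using that the columns of $W$ sum to one, and take expectations:

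$$
\sum_l\mathbb E\|y_l-v\|^2\ge\Lambda_{k+1}(v)+\tfrac12s_k^2-\alpha^2\sum_l\mathbb E\|g_l\|^2 .
$$

The left side equals $\Lambda_k(v)-2\alpha\sum_l\mathbb E\langle g_l,x_l-v\rangle+\alpha^2\sum_l\mathbb E\|g_l\|^2$. Rearrange and divide by $2\alpha$. ∎

### D. Proof of Theorem 1

Let $f=f_{i,k}$ and $x,z,v\in\Omega$. By Assumptions 2–4 and (3),

$$
\begin{aligned}
\langle\nabla f(z),z-v\rangle
&=\langle\nabla f^s(x),x-v\rangle+\langle\nabla f(z),z-x\rangle+\langle\nabla f(z)-\nabla f^s(x),x-v\rangle\\
&\le\langle\nabla f^s(x),x-v\rangle+K\big(\|x-z\|+\sqrt d\,\mu_k\big).
\end{aligned} \tag{16}
$$

Take $x=x_{i,k}$, $z=x_{j,k}$ and $v=v_k$, and sum over $i$ and $2\le k\le T$. Round 1 contributes at most $nKD$ to the regret. With $H=nKU\sqrt{2n/\zeta}$, Lemmas 1 and 2 give

$$
\mathcal R^{\rm ncv}_{j,T}(v)\le\sum_{k=2}^T\sum_i\mathbb E\langle g_{i,k},x_{i,k}-v_k\rangle+H\sum_{k=1}^Ts_k+nKD(U+1)+nK\sqrt d\sum_{k=1}^T\mu_k. \tag{17}
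$$

Apply Lemma 3 to the first sum. Three kinds of terms need to be bounded.

*Distances.* We have $0\le\Lambda_k(v_k)\le nD^2$ and $\Lambda_{k+1}(v_{k+1})-\Lambda_{k+1}(v_k)\le2nD\|v_{k+1}-v_k\|$. Since $1/\alpha_k$ increases, summation by parts gives

$$
\sum_{k=2}^T\frac{\Lambda_k(v_k)-\Lambda_{k+1}(v_k)}{2\alpha_k}\le\frac{nD^2}{2\alpha_T}+\frac{nD\,\omega_T}{\alpha_T}. \tag{18}
$$

*Second moments.* By (9),

$$
\frac{4dL_0^2}{\zeta}\cdot\frac{\alpha_k}{\mu_k^2}\le\frac{M^2\alpha_k}{4\mu_k^2}\le\frac1{16\alpha_k}\le\frac1{8\alpha_{k-1}}.
$$

Hence (10), (11) and $\sum_i\theta_{i,T}^2\le\Theta_T^2/T^2$ give

$$
\alpha_k\sum_i\mathbb E\|g_{i,k}\|^2\le28nd^2L_0^2\,\alpha_k+\frac{4d\,\Theta_T^2}{T^2}\,\frac{\alpha_k}{\mu_k^2}+\frac{s_{k-1}^2}{8\alpha_{k-1}}. \tag{19}
$$

*Terms containing $s$.* These come from (17), (19) and (13). Their total is

$$
\begin{aligned}
H\sum_{k=1}^Ts_k+\sum_{k=2}^T\Big(\frac{s_{k-1}^2}{8\alpha_{k-1}}-\frac{s_k^2}{4\alpha_k}\Big)
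&\le\frac{s_1^2}{4\alpha_1}+\sum_{k=1}^T\Big(Hs_k-\frac{s_k^2}{8\alpha_k}\Big)\\
&\le\frac{nD^2}{4\alpha_T}+2H^2\sum_{k=1}^T\alpha_k,
\end{aligned} \tag{20}
$$

by (11) and the inequality $Hs-s^2/(8\alpha)\le2H^2\alpha$.

Since $2H^2=4n^3U^2K^2/\zeta$, combining (17)–(20) proves (14).

For (15), use $\mu_k^{-2}\le T^{2b}$, $T^{1-a}\le T^{1-b}$, and $\sum_{k\le T}k^{-r}\le T^{1-r}/(1-r)$ for $r=a,b$. Finally, (15) implies (1) because $\omega_T\le\max\{1,\omega_T^2\}$. ∎

### E. Proof of Theorem 2

By Assumption 3, (3) and the convexity of $f^s$,

$$
\begin{aligned}
f(z)-f(v)&\le f^s(x)-f^s(v)+L_0\|x-z\|+2L_0\sqrt d\,\mu_k\\
&\le\langle\nabla f^s(x),x-v\rangle+2L_0\big(\|x-z\|+\sqrt d\,\mu_k\big).
\end{aligned}
$$

Use this in place of (16), which was the only step that needed Assumption 4. ∎

### F. Proof of Proposition 1

Set $x_{i,0}=x_{i,1}=0$, $f_{i,0}=f_{i,1}$ and $\mu_0=1$, and use (7) in round 1 as well. Lemma 1 then also holds for $k=1$. Both agents always hold the same point $x_k$, and

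$$
x_{k+1}=\mathcal P_\Omega[x_k-\alpha_k\bar g_k],\qquad \bar g_k=\tfrac12(g_{1,k}+g_{2,k}).
$$

*Parts 1 and 2.* Let $m$ be a large integer and $T=2m^3$. Put

$$
f_{i,k}(x)=c_kx+\frac{h_i(x)}m,\qquad 
c_k=\begin{cases}0,&k\le m^3,\\ m^{-1}\sin(\pi k/m^2),&k>m^3.\end{cases}
$$

For part 1, let $h_1=h_2$ be a fixed concave $C^2$ function with bounded first and second derivatives, equal to $0$ on $(-\infty,\frac12]$ and to $-3$ at $1$. Every loss is then concave and smaller at $1$ than at $-1$, so its unique minimizer is $1$.

For part 2, let $h_1(x)=2x$ and $h_2(x)=-2x$. The local minimizers are then always $-1$ and $1$.

In both cases $h_1+h_2=0$ on $[-\frac12,\frac12]$, and the losses have Lipschitz and smoothness constants $\mathcal O(1/m)$. Also $\theta_{i,T}\le\pi/m^3$, so $\Theta_T\le4\pi$.

We first show that the iterates stay near $0$. Let $q_k=\max_i\mathbb E g_{i,k}^2$ and $q_0=0$. Since $|x_{k+1}-x_k|\le\alpha_k|\bar g_k|$, Lemma 1 gives $q_k\le\mathcal O(m^{-2})(1+q_{k-1})$. Hence $q_k=\mathcal O(m^{-2})$ for $k\le T$. The martingale

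$$
N_k=\sum_{t\le k}\alpha_t(\bar g_t-\mathbb E_t\bar g_t)
$$

thus has $\mathbb EN_T^2=\mathcal O(m^{-2}\log T)$. By Doob's maximal inequality, the event $A=\{\max_{k\le T}|N_k|\le\frac18\}$ has probability at least $1-64\,\mathbb EN_T^2=1-o(1)$.

Two estimates control the drift:

- If $|x_t|\le\frac14$, then $|\mathbb E_t\bar g_t-c_t|\le\mathcal O(1/m)\Pr(\mu_t|u|>\frac14)=\mathcal O(\mu_t^2/m)$. Moreover $\sum_t\alpha_t\mu_t^2<\infty$.
- Consecutive half-periods of $(c_t)$ cancel, so its partial sums are at most $m$ in absolute value. Summation by parts gives $|\sum_{t\le k}\alpha_tc_t|\le m\,\alpha_{m^3}=\mathcal O(m^{-1/2})$.

By induction on $k$, on the event $A$ the projection is never active and

$$
|x_{k+1}|=\Big|\sum_{t\le k}\alpha_t\bar g_t\Big|\le\tfrac18+\mathcal O(m^{-1/2})\le\tfrac14\qquad(k\le T).
$$

Now take $v_k=-\operatorname{sign}c_k$. On $A$ we have $f_k'(x_k)(x_k-v_k)=2c_kx_k+2|c_k|\ge\frac32|c_k|$. Off $A$, the left side is $\mathcal O(1/m)$ in absolute value. Since $\sum_{k\le T}|c_k|=(2/\pi+o(1))m^2$,

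$$
\mathcal R^{\rm ncv}_{j,T}(v)\ge(3/\pi-o(1))\,m^2\ge\tfrac12T^{2/3}
$$

for large $m$. In part 1 this is a lower bound on $\mathrm{Gap}_{j,T}$. In part 2, $v_k$ minimizes $f_k(x)=2c_kx$.

*Part 3.* Let $\varepsilon=T^{-\beta}$ and $f_{i,k}(x)=\varepsilon^2\sin(x/\varepsilon)$. Let $v$ be the leftmost minimizer in $\Omega$, so that $v=-1+\mathcal O(\varepsilon)$. Put $r=\mu_T/\varepsilon=T^{\beta-b}$.

For $k\le T$, (7) gives $\mathbb E\bar g_k^2\le4\varepsilon^2/r^2$, and Lemma 1 gives $\mathbb E_k\bar g_k=\varepsilon e^{-\mu_k^2/(2\varepsilon^2)}\cos(x_k/\varepsilon)$. Hence

$$
\mathbb Ex_{k+1}^2\le\mathbb Ex_k^2+2\alpha_k\varepsilon e^{-r^2/2}+4\alpha_k^2\varepsilon^2/r^2 .
$$

Summing yields $\max_{k\le T}\mathbb Ex_k^2=o(\varepsilon^2)$. Each round therefore contributes $\mathbb E[2\varepsilon\cos(x_k/\varepsilon)(x_k-v)]=(2+o(1))\varepsilon$, uniformly in $k$. The total is at least $T^{1-\beta}$ for large $T$. ∎
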